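# Sharp depth exponents for the non-convergence to the optimal risk in the training of deep neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Do, Jentzen, and Riekert proved that stochastic gradient descent (SGD), Adam, and a large class of related optimizers miss the optimal true risk with high probability in Gaussian-initialized networks of width $n$ and depth at least $\exp(Cn^2)$, provided that the activation is nonnegative and flat on a half-line. We ask whether $2$ is the true exponent, and which features of the activation decide this. We show that it cannot be lowered in general. It drops to $3/2$ for all bounded activations with a flat half-line, to $4/3$ if they are also nonnegative, and to $1$ if in addition the flat value is positive. Each exponent is optimal: each class contains an activation for which, below the corresponding depth, one of the considered optimizers does approach the optimal risk. In particular, the critical depth is $\exp(n^{4/3+o(1)})$ for the hat activation and $\exp(n^{1+o(1)})$ for ReLU6.

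**Contents**

1. Introduction
2. Abstract criteria for missing and for approaching the optimal risk
3. Lower bounds for the probability of inactivity
4. Lower bounds for the probability of non-constant hidden layers
5. Concrete bounds for the non-convergence probability

## 1 Introduction

If the activation of an artificial neural network (ANN) is constant on a half-line, a random initialization may place an entire layer in that half-line for all inputs at once. No gradient passes such a layer, and training can then produce only constant functions. Do, Jentzen, and Riekert [7] turned this into a non-convergence theorem for a general class of activations and optimizers. For width $n$, their result [7, Theorem 1.3 and Corollary 4.14] needs depth $\exp(Cn^2)$ for nonnegative activations, and depth $\exp(Cn^2\log n)$ for activations that are bounded from below.

These conditions hardly depend on the shape of the activation. We show that the true critical depth does.

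(i) For all bounded activations we lower the exponent $2$ to $3/2$, $4/3$, or $1$, according to the sign of the activation and its flat value (Theorem 1.3).

(ii) We prove that each of the exponents $2$, $3/2$, $4/3$, and $1$ is optimal for its class (Theorem 1.4).

### 1.1 Deep artificial neural networks and admissible optimizers

Throughout, $D\subseteq\mathbb R^d$ is a compact cube with nonempty interior, and $x_+=\max\{x,0\}$. We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell^1$ norms, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

**Definition 1.1.** An *activation* is a continuous non-constant function $A\colon\mathbb R\to\mathbb R$ which is $C^1$ outside a finite set $S$ and constant on some half-line. We fix a function $\mathfrak a\colon\mathbb R\to\mathbb R$ that equals $A'$ outside $S$.

An ANN with $L\ge1$ hidden layers and architecture $(\ell_0,\dots,\ell_{L+1})$, where $\ell_0=d$, has parameters $\theta=(W_k,b_k)_{k\le L+1}$ with $W_k\in\mathbb R^{\ell_k\times\ell_{k-1}}$ and $b_k\in\mathbb R^{\ell_k}$. For an input $x\in D$ we put
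$$h_0=x,\qquad z_k=W_kh_{k-1}+b_k,\qquad h_k=A(z_k),\qquad N_\theta(x)=z_{L+1},$$
where $A$ acts coordinatewise. For a sample $(x,y)$ we put
$$\delta_{L+1}=2(N_\theta(x)-y),\qquad \delta_{k,i}=\mathfrak a(z_{k,i})\,(W_{k+1}^{\top}\delta_{k+1})_i .$$
The *gradient* for this sample has the entries $\delta_k$ for $b_k$ and $\delta_kh_{k-1}^\top$ for $W_k$.

This is the usual backpropagation gradient of the squared error. It agrees with the generalized gradient of [7].

**Definition 1.2.** An *admissible optimizer* is a stochastic process
$$\Theta_t=\Phi_t(\Theta_0,\dots,\Theta_{t-1},\mathcal G_1,\dots,\mathcal G_t),\qquad t\in\mathbb N.$$
Here $\mathcal G_t$ is the average gradient at $\Theta_{t-1}$ over a finite batch of samples with inputs in $D$. The map $\Phi_t$ must leave the $j$-th coordinate unchanged whenever it has not changed before and $\mathcal G_1^j=\dots=\mathcal G_t^j=0$.

For a random pair $(X,Y)$ in $D\times\mathbb R^{\ell_{L+1}}$ with $\mathbb E|Y|^2<\infty$, the *true risk* is $\mathfrak L(\theta)=\mathbb E|N_\theta(X)-Y|^2$.

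This is the class of optimizers studied in [7]. It contains SGD, momentum SGD, Adagrad, RMSprop, and Adam, with arbitrary learning rates and batch sizes.

### 1.2 Non-convergence with high probability for bounded activations

**Theorem 1.3.** *Let $A$ be a bounded activation, and assume one of the following:*

1. *$\kappa=3/2$;*
2. *$\kappa=4/3$ and $A\ge0$;*
3. *$\kappa=1$, $A\ge0$, and $A$ equals a positive constant on a half-line.*

*Then there is a constant $C$, depending only on $A$, with the following property. Let $n\ge4$, let $\ell_1,\dots,\ell_L\le n$, and assume*
$$L\ge\exp\bigl(Cn^{\kappa}(\log n)^2\bigr).$$
*Assume that $\mathbb E[Y|X]$ is not almost surely constant. Then every admissible optimizer with standard normal $\Theta_0$ satisfies*
$$\mathbb P\Bigl(\inf_{t\ge0}\mathfrak L(\Theta_t)>\inf_\theta\mathfrak L(\theta)\Bigr)\ge1-e^{-\sqrt L}.$$

The first case covers the hard tanh. The second covers the hat function $(1-|x|)_+$. The third covers ReLU6 and the hard sigmoid.

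As in [7], the variance of the initialization does not shrink with the width. Any fixed variance $\sigma^2$ is covered by applying Proposition 3.3 below to $A(\sigma\,\cdot)$.

### 1.3 Optimality of the depth exponents

**Theorem 1.4.** *Assume one of the following:*

1. *$\kappa=2$ and $A(x)=x_+((\sin x)_+)^2$;*
2. *$\kappa=3/2$ and $A(x)=\sin(x_+)$;*
3. *$\kappa=4/3$ and $A$ is any Lipschitz activation with compact support;*
4. *$\kappa=1$ and $A(x)=\max\{u,\min\{x,v\}\}$ with $0\le u<v$.*

*Let $X$ be uniform on $D$, and let $Y$ be its first coordinate. Then there is $c>0$ with the following property. Consider the architectures $(d,n,\dots,n,1)$ with $L_n\le\exp(cn^\kappa)$ hidden layers and standard normal $\Theta_0$. Then $N_{\Theta_0}$ is non-constant with probability tending to one. Moreover, there are admissible optimizers, using one independent copy of $(X,Y)$ per step, such that*
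$$\lim_{n\to\infty}\mathbb P\Bigl(\liminf_{t\to\infty}\mathfrak L(\Theta_t)=\inf_\theta\mathfrak L(\theta)=0\Bigr)=1 .$$

Together with [7], the two theorems determine the depth from which on all admissible optimizers fail, for four classes of activations.

| Class of activations | Largest critical depth in the class | Attained by |
|---|---|---|
| bounded from below | $\exp(n^{2+o(1)})$ | $x_+((\sin x)_+)^2$ |
| bounded | $\exp(n^{3/2+o(1)})$ | $\sin(x_+)$ |
| bounded, nonnegative | $\exp(n^{4/3+o(1)})$ | the hat function |
| bounded, nonnegative, positive flat value | $\exp(n^{1+o(1)})$ | ReLU6 |

Adding a constant to an activation changes neither the realizable functions nor the optimal risk. Yet adding $1$ to the hat function lowers its exponent from $4/3$ to at most $1$.

The fractional exponents have a simple explanation. Call the negative logarithm of a probability a *cost*, and ignore logarithmic factors. Making the output of one neuron nearly constant costs $n$. With $r$ such neurons, all preactivations of the next layer can be lowered by $r$, at total cost $rn$. This beats their random part if $r\approx\sqrt n$, which gives $n^{3/2}$. For nonnegative activations one can also lower all weights by $1/r$, at cost $n^2/r^2$. This handles every hidden vector of norm above $r$, and the choice $r=n^{1/3}$ gives $n^{4/3}$.

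The main work is to show that no cheaper mechanism exists. A fixed input is absorbed by a flat piece within $e^{O(n)}$ layers, so the inputs that witness non-constancy have to be replaced again and again.

The optimizer in Theorem 1.4 is an exhaustive search. It shows that the non-convergence statement for the class in Definition 1.2 is false at smaller depths. We do not claim that SGD or Adam succeeds there. We also leave open the factor $(\log n)^2$ and the exact exponent of the hard tanh.

### 1.4 Literature review

Dead layers have mostly been studied for the ReLU, which is unbounded and is not the subject of this work. Lu, Shin, Su, and Karniadakis [11] and Rister and Rubin [13] bound the probability that a ReLU network is alive at initialization. The latter place it between $(1-2^{-n})^L$ and $(1-2^{-n^2-n})^{L-1}$ and argue that the first bound is the accurate one.

Cheridito, Jentzen, and Rossmannek [5] deduce non-convergence of SGD from dead layers, and [7] extends this to general activations and optimizers. These works produce a dead layer by prescribing the signs of all its roughly $n^2$ parameters. A different obstruction, caused by dead neurons in wide networks, is treated in [6, 8].

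That random layers can separate nearby inputs is known from the infinite-width theory of Poole et al. [12]. Avelin [1] proves that one trajectory of a rounded tanh network can persist for $e^{cn}$ layers. We are not aware of earlier survival bounds that are superexponential in the width, or of an earlier appearance of the exponents $4/3$ and $3/2$ in this problem. The hat activation was proposed for practical use in [17].

Several of our tools are borrowed. Admissible optimizers are the analogue, centered at $\Theta_0$, of the zero-respecting algorithms of [4]. Lemma 3.1 uses the union bound over sparse supports from compressed sensing [3]. Lemma 3.2 is a margin bound in the style of [9]. The use of Talagrand's inequality for the distance to a subspace follows [14]. Other standard inequalities can be found in [2, 10, 16].

### 1.5 Structure of this article

Section 2 reduces both theorems to statements about the initialization. Section 3 constructs inactive layers. Section 4 proves the matching survival bounds. Section 5 combines these results.

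## 2 Abstract criteria for missing and for approaching the optimal risk

We first recall the obstruction from [7]. The main result of this section, Proposition 2.2, is a partial converse.

### 2.1 Non-optimal risks through inactive layers

A hidden layer $k$ is *inactive* if there is an open half-line $J$, disjoint from $S$, such that $A$ is constant on $J$ and $z_{k,i}(x)\in J$ for all $i$ and all $x\in D$.

**Lemma 2.1** ([7]). *Assume that $\mathbb E[Y|X]$ is not almost surely constant. If $\Theta_0$ has an inactive layer, then every admissible optimizer satisfies $\inf_t\mathfrak L(\Theta_t)>\inf_\theta\mathfrak L(\theta)$.*

*Proof.* While layer $k$ is inactive, $\delta_1,\dots,\delta_k$ vanish for every sample. By induction the first $k$ layers never change, so every $N_{\Theta_t}$ is constant on $D$. By [7, Corollary 3.7 and Proposition 4.2], our assumptions imply $\inf_\theta\mathfrak L(\theta)<\min_y\mathbb E|y-Y|^2$. ∎

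### 2.2 Optimal risks through non-constant hidden layers

**Proposition 2.2.** *Let $A$ be a locally Lipschitz activation, let $\ell_{L+1}=1$, and let $(X,Y)$ be as in Theorem 1.4. Let $\Theta_0$ be standard normal and independent of the samples. Then there is an admissible optimizer with the following property. Almost surely on the event that $h_L$ is non-constant on $D$ at $\Theta_0$, the function $N_{\Theta_0}$ is non-constant and $\liminf_t\mathfrak L(\Theta_t)=0$.*

*Proof.* Let $(q_t)$ list every rational parameter vector infinitely often. Let $U_t$ be the set of coordinates $j$ with $\mathcal G_s^j\neq0$ for some $s\le t$. Writing $P_U$ for the coordinate projection, put
$$\Theta_t=\Theta_0+P_{U_t}q_t.$$
This optimizer is admissible. The sets $U_t$ increase, so they eventually equal some $U$. Every tail of the iterates is dense in $E=\Theta_0+\mathbb R^U$. Since $\mathfrak L$ is continuous, it suffices to show $\inf_E\mathfrak L=0$.

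Condition on $\Theta_0$. For each rational $q$, the samples drawn just after the times with $q_t=q$ almost surely visit any given set of positive measure infinitely often. There are only countably many triples $(U,q,j)$. Hence almost surely:

$(*)$ If $q$ is rational and the $j$-th gradient entry at $\Theta_0+P_Uq$ is nonzero on a set of inputs of positive measure, then $j\in U$.

*Step 1: $U$ contains a path.* The output parameters have a density. So if $h_L$ is non-constant, then almost surely $N=N_{\Theta_0}$ is non-constant and $N(x)\ne x_1$ for almost every $x$.

The gradient of a Lipschitz function vanishes almost everywhere on each of its level sets. Thus, for almost every $x$, we have $\nabla h_{k,i}=\mathfrak a(z_{k,i})\nabla z_{k,i}$, and $h_{k,i}=0$ implies $\nabla h_{k,i}=0$. Backward induction gives
$$2(N(x)-x_1)\nabla N(x)=\sum_i(W_{k+1}^\top\delta_{k+1})_i\,\nabla h_{k,i}(x),\qquad 1\le k\le L .$$
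The left side is nonzero on a set of positive measure. Hence there are $i_1,\dots,i_L$ such that, on a set of positive measure, $\delta_{k,i_k}\ne0$ and $h_{k,i_k}\neq0$ for all $k$. Put $i_{L+1}=1$. By $(*)$ with $q=0$, the set $U$ contains the biases of these *path neurons* and the weights joining them.

*Step 2: if $h_{k-1,j}$ does not vanish identically on $E\times D$, then the weight $(W_k)_{i_kj}$ belongs to $U$.* Choose $(\theta,x)\in E\times D$ with $h_{k-1,j}\ne0$. Let $I$ be an open interval, disjoint from $S$, on which $A'\neq0$. Adjust the path biases in layers $k,\dots,L+1$ in turn, so that $z_{m,i_m}\in I$ for $k\le m\le L$ and $N_\theta(x)\ne x_1$.

These conditions are open. We may therefore also assume that $(\theta,x)$ avoids the boundaries in $E\times D$ of the closed sets $\{z_{m,i}=s\}$, $s\in S$, since these finitely many boundaries are nowhere dense. The gradient is then continuous near $(\theta,x)$.

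For each $m>k$, add $\varepsilon_m$ to the path weight in layer $m$, and correct the path bias so that all preactivations at $x$ are unchanged. Then $\delta_{k,i_k}$ is a polynomial in the $\varepsilon_m$. The coefficient of their product is
$$2(N_\theta(x)-x_1)\prod_{m=k}^LA'(z_{m,i_m})\ne0.$$
So $\delta_{k,i_k}h_{k-1,j}\ne0$ for some arbitrarily small choice of the $\varepsilon_m$, and hence on a nonempty open subset of $E\times D$. Now $(*)$ proves the claim.

*Step 3.* By Step 2, every input to a path neuron either vanishes identically or has a freely adjustable weight. Thus $E$ realizes every ANN of width one with $L$ hidden layers. For $z\in I$,
$$\frac{A(z+\varepsilon s)-A(z)}{\varepsilon A'(z)}\to s\qquad(\varepsilon\to0)$$
locally uniformly in $s$. So these ANNs approximate $x\mapsto x_1$ uniformly on $D$. ∎

## 3 Lower bounds for the probability of inactivity

The main result of this section is Proposition 3.3. It produces an inactive layer at the end of a block of about $\log_2n$ layers, each of which halves the number of active neurons for all inputs at once. Throughout the section, $n\ge4$ and $\lambda=8\sqrt{\log n}$.

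### 3.1 Estimates for Gaussian matrices

Let $G$ be a standard normal $m'\times m$ matrix with $m,m'\le n$.

**Lemma 3.1.** *Let $s\in\{1,\dots,n\}$. With probability at least $3/4$, every $y\in\mathbb R^m$ that is constant outside a set of at most $s$ coordinates satisfies*
$$\#\{i:(Gy)_i>\lambda|y|\}\le\lfloor s/2\rfloor.$$

*Proof.* These vectors lie in at most $n^s$ subspaces of dimension at most $s+1$. If the claim fails, then some $\lfloor s/2\rfloor+1\le s$ rows of $G$, restricted to one of these subspaces, have operator norm above
$$\lambda\sqrt{s/2}\ge\sqrt s+\sqrt{s+1}+\sqrt{6s\log n}.$$
A standard normal $p\times q$ matrix has norm above $\sqrt p+\sqrt q+u$ with probability at most $e^{-u^2/2}$. So the failure probability is at most $n^{2s}n^{-3s}\le1/4$. ∎

**Lemma 3.2.** *Let $\mu\ge16\lambda/\sqrt{m'}$. With probability at least $3/4$, every $y\in[0,\infty)^m$ satisfies*
$$\#\{i:(Gy)_i\le\mu|y|_1\}\ge m'/4.$$

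*Proof.* We may assume $|y|_1=1$. Put $\phi(u)=\min\{1,u_+/\mu\}$. The number of indices with $(Gy)_i>\mu$ is at most $T(y)=\sum_i\phi((Gy)_i)$, and $\mathbb ET(y)\le m'/2$. Symmetrization and the contraction principle give, with a vector $\epsilon$ of independent signs,
$$\mathbb E\sup_y|T(y)-\mathbb ET(y)|\le\frac4\mu\,\mathbb E\max_j|(G^\top\epsilon)_j|\le\frac{4\sqrt{2m'\log(2n)}}{\mu}\le\frac{m'}{16}.$$
Markov's inequality finishes the proof. ∎

We also use the following consequence of the Gaussian density formula and the Cauchy–Schwarz inequality. For every deterministic matrix $M$ and every Borel set $\mathcal E$,
$$\mathbb P(G+M\in\mathcal E)\ge\mathbb P(G\in\mathcal E)^2\exp(-\|M\|_F^2).\tag{3.1}$$

### 3.2 Inactivity through blocks of logarithmic depth

**Proposition 3.3.** *Let $A$ and $\kappa$ be as in Theorem 1.3, let all hidden widths be at most $n$, and let the parameters be standard normal. Consider a block of $q=\lfloor\log_2n\rfloor+2$ consecutive hidden layers that does not contain the first hidden layer. There is an event, determined by the parameters of this block, on which one of its layers is inactive. Its probability is at least $\exp(-Cn^\kappa(\log n)^2)$, where $C$ depends only on $A$.*

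*Proof.* Replacing $A$ by $A(-\,\cdot)$ and $\theta$ by $-\theta$ if necessary, we may assume that $A=a_0$ on a half-line $J=(-\infty,w)$ disjoint from $S$, with $a_0>0$ if $\kappa=1$. Put $B=\sup|A|$. Fix a compact interval $I$ of positive length, a sign $\epsilon$, and $\alpha>0$ with $\epsilon A\ge\alpha$ on $I$. Fix also a compact interval $I'\subseteq J$ of positive length.

Say that a neuron is *pinned* to an interval of length $4\eta$ if its bias is within $\eta$ of the midpoint and its weights have modulus at most $\eta/(Bn)$. Its preactivation then lies in that interval for every input. Pinning a neuron to $I$ or $I'$ has probability at least $e^{-Cn\log n}$.

Put $r=\lceil n^{1/2}\rceil$, $r=\lceil n^{1/3}\rceil$, or $r=0$ for $\kappa=3/2$, $4/3$, or $1$, respectively. If a layer of the block has at most $r$ neurons, we pin all of them to $I'$ and are done. Otherwise, call the first $r$ neurons of each layer *anchors*, and the others *free*.

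Number the layers of the block $0,\dots,q-1$ and put $s_j=\lfloor n/2^j\rfloor$, so that $s_{q-1}=0$. For a given layer, let $W$ be the $m'\times m$ matrix of weights from the free neurons of the preceding layer to its own free neurons. Put
$$\mu=\begin{cases}0&\kappa=3/2,\\ \lambda/r&\kappa=4/3,\\ 16\lambda/\sqrt{m'}+2\lambda\sqrt{B/(a_0m)}&\kappa=1.\end{cases}$$
On layer $j$ we impose the following conditions.

(a) The anchors are pinned to $I$ if $j<q-1$, and to $I'$ if $j=q-1$.

(b) The biases of the free neurons are less than $w$.

(c) If $j\ge1$, every weight $\omega$ from an anchor to a free neuron satisfies $\epsilon\omega\le-B\lambda/\alpha$.

(d) The matrix $G=W+\mu\mathbf 1\mathbf 1^\top$ satisfies the conclusion of Lemma 3.1 with $s=s_{j-1}$ if $j\ge1$, and the conclusion of Lemma 3.2 if $\kappa=1$.

The four conditions concern disjoint sets of parameters. Each inequality in (c) has probability at least $n^{-C}$. By (3.1), the probability of all conditions on one layer is at least
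$$\exp\bigl(-Crn\log n-Cn-\mu^2mm'\bigr)\ge\exp(-C'n^\kappa\log n).$$
Multiplying over the $q$ layers gives the required probability.

It remains to show that the last layer is inactive. Fix an input and $j\geq1$, and let $y$ be the output of the free neurons in layer $j-1$. We claim that
$$\lambda|y|\le B\lambda r+\mu|y|_1.\tag{3.2}$$

- For $\kappa=3/2$, this follows from $|y|\le B\sqrt n$.
- For $\kappa=4/3$, it follows from $|y|\le\sqrt{B|y|_1}\le Br+|y|_1/r$.
- For $\kappa=1$, conditions (b) and (d) put at least a quarter of layer $j-1$ into $J$. Hence $|y|_1\ge a_0m/4$, and $|y|\le\sqrt{B|y|_1}\le2\sqrt{B/(a_0m)}\,|y|_1$.

Note that $y\ge0$ whenever $\mu\neq0$. So the preactivation of a free neuron $i$ in layer $j$ is less than
$$w-B\lambda r-\mu|y|_1+(Gy)_i\le w+(Gy)_i-\lambda|y|.$$
Suppose that at most $s_{j-1}$ free neurons of layer $j-1$ lie outside $J$. Then $y$ equals $a_0$ outside at most $s_{j-1}$ coordinates. By (d), at most $s_j$ free neurons of layer $j$ lie outside $J$. Since $s_0=n$ and $s_{q-1}=0$, induction and (a) show that layer $q-1$ is inactive. ∎

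## 4 Lower bounds for the probability of non-constant hidden layers

The main result of this section is Proposition 4.5, which gives the exponents $4/3$ and $3/2$. We follow a family of order $n$ hidden vectors that are linearly independent in a quantitative sense. Such a family loses members only rarely (Lemma 4.2), and it can be rebuilt from any connected set of diameter at least one (Lemma 4.4). Propositions 4.6 and 4.7 treat the exponents $1$ and $2$.

### 4.1 Mathematical framework for the images of the input domain

**Setting 4.1.** For $x\in\mathbb R^m$ put $\bar x=(x,1)$. A *random layer* is a map $F(x)=A(G\bar x)$, where $G$ is a standard normal $n\times(m+1)$ matrix. Let $F_1,F_2,\dots$ be independent random layers, and put $H_0=D$ and $H_k=F_k(H_{k-1})$. Positive constants $c,C$ depend only on $A$ and $D$ and may change from line to line. The width $n$ is assumed sufficiently large.

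The sets $H_k=h_k(D)$ are compact and connected. If one of them is a single point, so are all later ones.

Put $r(x,x')=\operatorname{dist}(\bar x',\mathbb R\bar x)$. For a row $g$ of $G$, this is the conditional standard deviation of $\langle g,\bar x'\rangle$ given $\langle g,\bar x\rangle$. We have
$$r(x,x')\ge\operatorname{dist}(x',\mathbb Rx),\qquad r(x,x')=\frac{|\bar x\wedge\bar x'|}{|\bar x|}\ge\frac{|x-x'|}{|\bar x|}.\tag{4.1}$$

### 4.2 Compactly supported activations and the rectified sine

In this subsection, either $A$ has compact support and $\gamma=1$, or $A(x)=\sin(x_+)$ and $\gamma=0$. Put $B=\sup|A|$ and $\tau=n^{1/(2+\gamma)}$. Then
$$n\tau^{-\gamma}=\tau^2,\qquad \tau^2\le n\le\tau^3 .$$
The number $\tau$ is the typical norm of a hidden vector, and $n\tau$ equals $n^{4/3}$ or $n^{3/2}$.

#### 4.2.1 One-dimensional estimates

For the sine put $\psi=\sin$. For compact support put $\psi=A-A(\cdot-T)$, where $T$ exceeds the diameter of the support. In both cases $\psi$ is bounded and $\psi A=A^2$, so $|A|\le|\psi|$.

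Let $\xi$ be standard normal. For all $\mu\in\mathbb R$ and $s\ge1/2$,
$$|\mathbb EA(\mu+s\xi)|\le Cs^{-1},\qquad \mathbb E|\psi(\mu+s\xi)|\le Cs^{-\gamma},\qquad|\mathbb E\psi(\mu+s\xi)|\le Cs^{-2}.\tag{4.2}$$
The first bound follows by parts, because $A$ has a bounded primitive. For compact support, the other two hold because the density of $\mu+s\xi$ is at most $C/s$ and is $C/s^2$-Lipschitz. For the sine, we have $|\psi|\le1$ and $|\mathbb E\psi(\mu+s\xi)|\le e^{-s^2/2}$.

There are $\alpha\in(0,1)$ and a set $\mathcal M\subseteq\mathbb R$ such that $A$ is $C^1$ with $|A'|\ge\alpha$ on $[m-\alpha,m+\alpha]$ for each $m\in\mathcal M$, and
$$\mathbb P(\mu+s\xi\in\mathcal M)\ge cs^{-\gamma}\qquad(s\ge1/2,\ |\mu|\le2s).\tag{4.3}$$
For compact support, take one short interval. For the sine, take short intervals of equal length around $2\pi,4\pi,\dots$.

Considering the two events $\pm\xi\in[\alpha/2,\alpha]$, we get
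$$\mathbb P\bigl(|A(m+\eta\xi)-u|\ge c\eta\bigr)\ge c\qquad(m\in\mathcal M,\ 0<\eta\le1,\ u\in\mathbb R).\tag{4.4}$$
Splitting off from $s\xi$ an independent normal summand of variance $1/4$, we obtain from (4.3) and (4.4) that
$$\operatorname{Var}A(\mu+s\xi)\ge cs^{-\gamma}\qquad(s\ge1,\ |\mu|\le s).\tag{4.5}$$

#### 4.2.2 Persistence of good families

Let $K$ be a large constant, fixed before $n$. The constants $c,C$ do not depend on $K$, while $c_K>0$ may. Put $M_n=\lfloor n/(48K^5)\rfloor$. A family $(x_1,\dots,x_M)$ in $\mathbb R^n$ with $0\le M\le M_n$ is *good* if, for all $j$,
$$|x_j|\le K^2\tau,\qquad\operatorname{dist}\bigl(x_j,\operatorname{span}(x_1,\dots,x_{j-1})\bigr)\ge K^{-3}\tau,\tag{4.6}$$
and the matrix with these columns satisfies
$$\|(x_1,\dots,x_M)\|\le K^4\sqrt{n\tau}.\tag{4.7}$$
Deleting members preserves (4.6) and (4.7).

**Lemma 4.2.** *Let $K$ be sufficiently large, let $(x_1,\dots,x_M)$ be good, and let $F$ be a random layer. Let $\Delta$ be the least number of members that must be deleted from $(F(x_1),\dots,F(x_M))$ to obtain a good family. Then*
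$$\mathbb P(\Delta\ge k)\le e^{-c_K\tau k}\qquad\text{for all }k\in\mathbb N.$$

*Proof.* Put $y_j=F(x_j)$. By Gram–Schmidt, write $\bar x_j=p_j+r_je_j$ with orthonormal $e_j$ and $p_j\in\operatorname{span}(e_1,\dots,e_{j-1})$. Then
$$K^{-3}\tau\le r_j\le2K^2\tau,\qquad|p_j|\le2K^2\tau,$$
and
$$\|(p_1,\dots,p_M)\|\le K^4\sqrt{n\tau}+\sqrt n+2K^2\tau\le2K^4\sqrt{n\tau}.$$
Let $\mathcal F_j$ be generated by $Ge_1,\dots,Ge_j$. Given $\mathcal F_{j-1}$, the coordinates of $G\bar x_j$ are independent and normal, with means $(Gp_j)_i$ and standard deviation $r_j$.

*Step 1: many conditional means are small.* Put $\rho_j=r_j/(2K^2\tau)\in[1/(2K^5),1]$ and
$$T_j=\sum_{i=1}^n\Bigl(1-\frac{|(Gp_j)_i|}{r_j}\Bigr)_+ .$$
Then $\mathbb ET_j\ge\frac n2\mathbb P(|\xi|\le\rho_j/2)\ge n\rho_j/6$. Call $j$ *blocked* if $T_j<n\rho_j/12$. This event belongs to $\mathcal F_{j-1}$.

For a set $\mathcal J$ of indices, $\sum_{j\in\mathcal J}T_j$ is a Lipschitz function of $G$ in the Frobenius norm. Its Lipschitz constant is at most
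$$K^3\tau^{-1}\sqrt{n|\mathcal J|}\cdot2K^4\sqrt{n\tau}=2K^7n\sqrt{|\mathcal J|/\tau}.$$
If all of $\mathcal J$ is blocked, this sum lies at least $n|\mathcal J|/(24K^5)$ below its mean. Gaussian concentration gives
$$\mathbb P(\text{all of }\mathcal J\text{ is blocked})\le e^{-c_K\tau|\mathcal J|}.\tag{4.8}$$

*Step 2: unblocked indices rarely violate (4.6).* Condition on $\mathcal F_{j-1}$, and assume that $j$ is not blocked. Let $\Pi$ be the orthogonal projection onto the complement of $\operatorname{span}(y_1,\dots,y_{j-1})$.

At least $n\rho_j/12$ rows satisfy $|(Gp_j)_i|\le r_j$. Since $\operatorname{tr}(\mathrm{Id}-\Pi)\le M\le n\rho_j/24$, the sum of $\Pi_{ii}$ over these rows is at least $n\rho_j/24$. By (4.5),
$$\mathbb E\bigl[|\Pi y_j|^2\,\big|\,\mathcal F_{j-1}\bigr]\ge\sum_i\Pi_{ii}\operatorname{Var}(y_{j,i}\mid\mathcal F_{j-1})\ge cn\rho_jr_j^{-\gamma}\ge cK^{-5}\tau^2\ge4K^{-6}\tau^2.$$
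By (4.2),
$$\mathbb E\bigl[|y_j|^2\,\big|\,\mathcal F_{j-1}\bigr]\le Cnr_j^{-\gamma}\le CK^3\tau^2\le K^4\tau^2/4 .$$
In both displays the last inequality holds for large $K$.

Talagrand's convex concentration inequality [15] implies the following. If $y$ has independent coordinates in $[-B,B]$ and $Q$ is an orthogonal projection, then
$$\mathbb P\Bigl(\bigl||Qy|-(\mathbb E|Qy|^2)^{1/2}\bigr|\ge u+8B\Bigr)\le4e^{-u^2/(16B^2)}\qquad(u\ge0).$$
Apply this with $Q=\Pi$ and $Q=\mathrm{Id}$. The conditional probability that $y_j$ violates (4.6) is at most $8e^{-c_K\tau^2}\le e^{-\tau}$.

By successive conditioning, all indices in a given set $\mathcal J$ are unblocked violators with probability at most $e^{-\tau|\mathcal J|}$. Together with (4.8), this shows that at least $k$ indices violate (4.6) with probability at most
$$2\bigl(ne^{-c_K\tau}\bigr)^{\lceil k/2\rceil}.\tag{4.9}$$

*Step 3: the operator norm.* Write $(y_1,\dots,y_M)=\mathbf Y'+\mathbf Y''$, where $\mathbf Y'$ has the columns $\mathbb E[y_j|\mathcal F_{j-1}]$. By (4.2) and $n\le\tau^3$,
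$$\|\mathbf Y'\|\le CK^3n/\tau\le CK^3\sqrt{n\tau}.$$
For unit vectors $u,v$, Hoeffding's lemma, applied conditionally column by column, gives
$$\mathbb P\bigl(u^\top\mathbf Y''v>2B\sqrt{n\tau}\bigr)\le e^{-2n\tau}.$$
A union bound over $1/4$-nets of the two unit spheres yields
$$\mathbb P\bigl(\|\mathbf Y''\|>4B\sqrt{n\tau}\bigr)\le9^{2n}e^{-2n\tau}\le e^{-n\tau}.$$
So for large $K$, the image family violates (4.7) with probability at most $e^{-n\tau}$.

If (4.7) holds, deleting the violators of (4.6) leaves a good family. Since $\Delta\le n$ and $\log n=o(\tau)$, the claim follows from (4.9) after decreasing $c_K$. ∎

#### 4.2.3 Regeneration of good families

**Lemma 4.3.** *Let $x\neq x'$ both lie in $D$ or both lie in $[-B,B]^n$, and put $s=|\bar x'|$. With probability at least $1-e^{-c\sqrt n}$, a random layer satisfies*
$$c\sqrt{ns^{-\gamma}}\le|F(x')|\le C\sqrt{ns^{-\gamma}}$$
*and*
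$$\operatorname{dist}\bigl(F(x'),\mathbb RF(x)\bigr)\ge c\min\{r(x,x'),1\}\sqrt{ns^{-\gamma}}.$$

*Proof.* We have $1\le s\le C\sqrt n$, so $ns^{-\gamma}\ge c\sqrt n$. The first claim follows from (4.2), (4.5), and Chernoff's inequality.

For the second, put $\eta=\min\{r(x,x'),1\}/2$. On an enlarged probability space, write $G\bar x'=m+\eta\zeta$, where $\zeta$ is a standard normal vector independent of $(G\bar x,m)$. The coordinates of $m$ are independent centered normals of variance $s^2-\eta^2$. By (4.3), at least $cns^{-\gamma}$ of them lie in $\mathcal M$, except with probability $e^{-c\sqrt n}$.

Condition on $(G\bar x,m)$ and group these coordinates into disjoint pairs. For each pair, choose a unit vector $v$ that is supported on it and orthogonal to $F(x)$. One entry of $v$ has modulus at least $1/\sqrt2$. So (4.4) gives $|\langle v,F(x')\rangle|\ge c\eta$ with probability at least $c$, independently over the pairs. The vectors $v$ are orthonormal, and Chernoff's inequality gives the claim. ∎

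Call a set *full* if it contains a good family with $M_n$ members.

**Lemma 4.4.** *Let $K$ be sufficiently large. Let $H$ be $D$, or a compact connected subset of $[-B,B]^n$ of diameter at least $1$. Let $H'$ be its image under $n$ independent random layers. Then*
$$\mathbb P(\operatorname{diam}H'\ge1)\ge1-n^{-2},\qquad\mathbb P(H'\text{ is full})\ge1/2 .$$

*Proof.* *Step 1: $n$ separated points.* By connectedness, $H$ contains points at distances $cj/n$, $j=1,\dots,n$, from a fixed point of $H$. By (4.1), any two of them satisfy $r\ge cn^{-3/2}$.

Apply Lemma 4.3 to all pairs in all $n$ layers. The total failure probability is at most $n^3e^{-c\sqrt n}\le n^{-2}$. Outside this event, each layer changes the quantities $s=|\bar x|$ and $r$ into quantities $s'$ and $r'$ with
$$|\log(s'/\tau)|\le\tfrac12|\log(s/\tau)|+C,\qquad r'\ge cn^{1/4}\min\{r,1\}\ge2\min\{r,1\}.$$
Here we used $\sqrt{ns^{-\gamma}}=\tau(s/\tau)^{-\gamma/2}$.

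After $n-2$ layers we thus have $c\tau\le s\le C\tau$ and $r\ge1$. The images $x_1,\dots,x_n$ after $n-1$ layers satisfy
$$c\tau\le r(x_j,x_l)\le|\bar x_l|\le C\tau\qquad(j\ne l).\tag{4.10}$$
The final images $y_j=A(G\bar x_j)$ satisfy $c\tau\le|y_j|\le C\tau$ and $|y_1-y_2|\ge1$. This proves the first assertion.

*Step 2: Gram matrices.* Condition on points $x_j$ satisfying (4.10), and put $u_j=\psi(G\bar x_j)$. For $j\neq l$ and a row $g$, put $Z=\langle g,\bar x_j\rangle$ and $Z'=\langle g,\bar x_l\rangle$. Conditioning on $Z$ and using (4.2) gives
$$\mathbb E\psi(Z)^2\psi(Z')^2\le C\tau^{-2\gamma},\qquad|\mathbb E\psi(Z)\psi(Z')|\le C\tau^{-\gamma-2},\qquad|\mathbb EA(Z)A(Z')|\le C\tau^{-\gamma-1}.$$
The rows are independent and $|A|\le|\psi|$. Therefore
$$\mathbb E\langle u_j,u_l\rangle^2\le C\tau^4/n+C\le C\tau^4/n,\qquad\mathbb E\langle y_j,y_l\rangle^2\le C\tau^4/n+C\tau^2\le C\tau^2 .$$
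Also $\mathbb E|y_j|^4\le\mathbb E|u_j|^4\le C\tau^4$. Let $\mathbf U$ and $\mathbf Y$ have the columns $u_j$ and $y_j$. By Markov's inequality, with probability at least $3/4$,
$$\|\mathbf U^\top\mathbf U\|_F^2\le Cn\tau^4,\qquad\|\mathbf Y\|^4\le\|\mathbf Y^\top\mathbf Y\|_F^2\le Cn^2\tau^2.\tag{4.11}$$

*Step 3: selection.* Assume (4.11) and the conclusions of Step 1. Together they have probability at least $1/2$. For an orthogonal projection $P$ of rank $k$,
$$\sum_j|Pu_j|\le\bigl(n\operatorname{tr}(P\mathbf U\mathbf U^\top)\bigr)^{1/2}\le\bigl(n\sqrt k\,\|\mathbf U^\top\mathbf U\|_F\bigr)^{1/2}\le C(k/n)^{1/4}n\tau .$$
Suppose that $k\le M_n$ and that every $y_j$ lies within $K^{-3}\tau$ of the range of $P$. Since $\langle u_j,y_j\rangle=|y_j|^2$, we get
$$cn\tau^2\le\sum_j\langle u_j,y_j\rangle\le\sum_j|Pu_j||y_j|+K^{-3}\tau\sum_j|u_j|\le C\bigl(K^{-5/4}+K^{-3}\bigr)n\tau^2 .$$
This is false for large $K$. So we can select $M_n$ of the $y_j$ one at a time, each at distance at least $K^{-3}\tau$ from the span of the earlier ones. For large $K$, the remaining conditions of goodness follow from $|y_j|\le C\tau$ and (4.11). ∎

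#### 4.2.4 Survival up to the critical depth

**Proposition 4.5.** *There is $c>0$ such that $\mathbb P(\operatorname{diam}H_{L_n}>0)\to1$ whenever $L_n\le e^{cn\tau}$.*

*Proof.* Fix $K$ as required by Lemmas 4.2 and 4.4. Apply Lemma 4.4 to $n$ consecutive groups of $n$ layers. With probability at least $1-2^{-n}-n^{-1}$, one of $H_1,\dots,H_{n^2}$ is full.

Now condition on the first $k$ layers, and suppose that $H_k$ is full. Follow a good family with $M_n$ members through the next $n^3$ layers, deleting members as in Lemma 4.2. With $\beta=c_K\tau/2$, the loss $\Delta$ in each layer satisfies
$$\mathbb E\bigl[e^{\beta\Delta}\,\big|\,\text{earlier layers}\bigr]\le1+\sum_{j\ge1}e^{-\beta j}\le1+2e^{-\beta}.$$
So at least half of the family is lost with probability at most
$$(1+2e^{-\beta})^{n^3}e^{-\beta M_n/2}\le2e^{-\beta M_n/2}.$$

Otherwise, all of $H_k,\dots,H_{k+n^3}$ have diameter at least $K^{-3}\tau\ge1$. These layers form $n^2$ groups of $n$ layers. By Lemma 4.4, the probability that the diameters stay at least $1$ and no group ends in a full set is at most $2^{-n^2}$. Hence there is $c_1>0$ such that, for every $k$,
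$$\mathbb P\bigl(H_k\text{ is full, but none of }H_{k+1},\dots,H_{k+n^3}\text{ is}\bigr)\le e^{-c_1n\tau}.$$
Take $c=c_1/2$ and sum over $k\le L_n$. With probability tending to one, some $H_k$ with $k\ge L_n$ is full. Then $H_{L_n}$ is not a single point. ∎

### 4.3 Nonnegative clipping activations

**Proposition 4.6.** *Let $A(x)=\max\{u,\min\{x,v\}\}$ with $0\le u<v$. There is $c>0$ such that $\mathbb P(\operatorname{diam}H_{L_n}>0)\to1$ whenever $L_n\le e^{cn}$.*

*Proof.* Fix a small $\varepsilon>0$. Call $x,x'\in[u,v]^n$ *crossed* if each of the patterns $(x_i,x_i')=(u,v)$ and $(x_i,x_i')=(v,u)$ occurs for at least $\varepsilon n$ indices.

The matrix with rows $(u,v)$ and $(v,u)$ has smallest singular value $v-u$. So a crossed pair satisfies $r(x,x')\ge(v-u)\sqrt{\varepsilon n}$, and the angle $\vartheta$ between $\bar x$ and $\bar x'$ is at least $c\sqrt\varepsilon$.

The preactivations $Z,Z'$ of one neuron in the next layer satisfy $\mathbb P(Z<0<Z')=\vartheta/(2\pi)$ and $\mathbb P(0<Z'<v)\le C(\varepsilon n)^{-1/2}$. For small $\varepsilon$ and large $n$, each pattern therefore has probability at least $2\varepsilon$. For small $\varepsilon$ the same holds in the first layer for two fixed distinct inputs, because their preactivations have a nondegenerate normal law.

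By Chernoff's inequality, the images of these two inputs are crossed in all of the first $L_n$ layers, except with probability $2L_ne^{-\varepsilon n/4}$. ∎

### 4.4 An unbounded activation

**Proposition 4.7.** *Let $A(x)=x_+((\sin x)_+)^2$. There is $c>0$ such that $\mathbb P(\operatorname{diam}H_{L_n}>0)\to1$ whenever $L_n\le e^{cn^2}$.*

*Proof.* Put $I_+=[\pi/4,3\pi/4]+2\pi\mathbb Z$ and $I_-=[\pi,2\pi]+2\pi\mathbb Z$. Then $A(z)\ge z/2$ on $I_+$ and $A=0$ on $I_-$. Put $R=e^{8n^2}$. Write a random layer as $F(x)=A(Wx+b)$, and let $w_j$ be the rows of $W$.

*Step 1: the diameter grows.* Let $H$ be compact and connected, with diameter $\rho\ge\rho_0=\operatorname{diam}D$. Choose $x,x'\in H$ with $|x|\ge\rho/2$ and $|x-x'|=\rho_0/2$. Write $x'-x=\pm\rho_0e/2$ and $x=a_1e+a_2e'$, with orthonormal $e,e'$ and $a_1,a_2\ge0$. If $a_2=0$, omit $e'$.

Each neuron independently satisfies all of the following with probability at least $c$:
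$$\langle w_j,e\rangle\ge8,\qquad\langle w_j,e'\rangle\ge8,\qquad\tfrac{\rho_0}2\langle w_j,e\rangle\in[\tfrac{3\pi}4,\tfrac{5\pi}4]+2\pi\mathbb Z,$$
$$b_j\in[0,2\pi],\qquad\langle w_j,x\rangle+b_j\in I_+ .$$
Such a neuron has output at least $4|x|\ge2\rho$ at $x$, and output $0$ at $x'$. So the diameter at least doubles, except with probability $e^{-cn}$. Hence $\operatorname{diam}H_{n^3}\ge2R$ with probability tending to one.

*Step 2: the image meets the coordinate axes.* Let $H$ be compact and connected with diameter at least $R$, and let $x\in H$ with $|x|\ge R$. We claim that the following holds with probability at least $1-e^{-n^2}$. For every $j$ with $\langle w_j,x\rangle\ge3|x|$, the set $F(H)$ contains a point of norm at least $R$ on the $j$-th coordinate axis.

Put $N=\lfloor\sqrt R\rfloor$, and choose $x_1,\dots,x_N\in H$ with $|x_l-x|=l$. For $k\in\mathbb Z^n\setminus\{0\}$,
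$$\mathbb E\Bigl|\frac1N\sum_{l}e^{\mathrm i\langle k,Wx_l+b\rangle}\Bigr|^2\le\frac1{N^2}\sum_{l,l'}e^{-(l-l')^2/2}\le\frac3N .$$
Let $f_\pm\ge0$ be smooth $2\pi$-periodic functions of mean one, supported in $I_\pm$. The function $f(z)=f_+(z_j)\prod_{i\ne j}f_-(z_i)$ has mean one, and the moduli of its Fourier coefficients sum to at most $C^n$. Therefore
$$\mathbb P\bigl(f(Wx_l+b)=0\text{ for all }l\bigr)\le\mathbb E\Bigl|\frac1N\sum_lf(Wx_l+b)-1\Bigr|\le C^n\sqrt{3/N}.$$
By Markov's inequality, $\max_j(|w_j|+|b_j|)\le\sqrt R$ except with probability $Cn^2/\sqrt R$. The sum of these failure probabilities over all $j$ is at most $e^{-n^2}$.

Outside the failure events, for each $j$ some $x_l$ has its $j$-th preactivation in $I_+$ and all others in $I_-$. If $\langle w_j,x\rangle\ge3|x|$, this $j$-th preactivation is at least $3R-R=2R$. The claim follows.

*Step 3: iteration.* Put $p=\mathbb P(\xi\ge3)$ for a standard normal $\xi$. Call a set *rich* if it contains points of norm at least $R$ on at least $pn/2$ coordinate axes. By Steps 1 and 2 and the law of large numbers, $H_{n^3+1}$ is rich with probability tending to one.

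Let $H_k$ be rich, so that its diameter is at least $R$. Apply Step 2 to one such point $x$ on each of these axes. These points are orthogonal. So a given row violates $\langle w_j,x\rangle\ge3|x|$ for all of them with probability at most $(1-p)^{pn/2}$, independently over the rows. Unless this happens for at least $n/2$ rows or Step 2 fails, $H_{k+1}$ is rich. The failure probability is at most
$$2^n(1-p)^{pn^2/4}+ne^{-n^2}\le e^{-c_1n^2}$$
for some $c_1>0$. A union bound proves the proposition with $c=c_1/2$. ∎

## 5 Concrete bounds for the non-convergence probability

We now combine the criteria of Section 2 with the estimates of Sections 3 and 4.

*Proof of Theorem 1.3.* Let $q$ be as in Proposition 3.3, and let $p=\exp(-C_1n^\kappa(\log n)^2)$ be the probability bound obtained there. If the constant $C$ in the theorem is large enough, then $\sqrt L\ge2q/p$. The hidden layers $2,\dots,L$ contain at least $L/(2q)$ disjoint blocks, and the corresponding events are independent. So $\Theta_0$ has no inactive layer with probability at most
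$$(1-p)^{L/(2q)}\le e^{-\sqrt L}.$$
Lemma 2.1 completes the proof. ∎

*Proof of Theorem 1.4.* Apply Proposition 4.7 in the first case, Proposition 4.5 in the second and third, and Proposition 4.6 in the fourth. In each case the last hidden layer is non-constant on $D$ with probability tending to one. All these activations are locally Lipschitz, so Proposition 2.2 completes the proof. ∎
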